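\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Construction}[Theorem]{Construction}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ein}{e_{\rm in}}
\newcommand{\eout}{e_{\rm out}}
\newcommand{\uev}{u^{\rm ev}}
\newcommand{\uod}{u^{\rm od}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Conditional superlinear lower bounds for the finite-element wave equation with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
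\maketitle

\begin{abstract}
Parabolic PDEs with rough coefficients can be integrated up to a fixed time at a total cost that is near-linear in the number $N$ of spatial unknowns. We show that the same is impossible for the wave equation, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. Under this hypothesis, a solver of the finite-element wave equation that reaches accuracy $\eps$ at cost $N^\beta\ln^{\mathcal O(1)}(N/\eps)$ must have $\beta\ge5/4$ in dimension two and $\beta\ge11/9$ in dimension three. The bounds hold on uniform grids, for scalar coefficients of bounded contrast, and whatever the exponent of matrix multiplication. Under the hypothesis that finding orthogonal vectors in logarithmic dimension requires exhaustive search, they extend to solvers that reach every fixed power of the mesh size. At grid-size accuracy we prove a weaker statement: a near-linear solver in the plane would multiply matrices in near-quadratic time.
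\end{abstract}

\section{Introduction}

Fast elliptic solvers make each step of an implicit scheme cheap, even when the coefficients are only bounded. Using gamblets \cite{Ow}, Owhadi and Zhang \cite{OZ} perform one step for the wave equation or the parabolic equation in near-linear complexity. For the parabolic equation they also propose a multi-time-step scheme whose \emph{total} cost is $\mathcal O(N\ln^{3d+1}N)$ at grid-size accuracy \cite[Sec.~6]{OZ}. Higher accuracy $\eps$ costs only powers of $\ln(1/\eps)$, because $e^{-x}$ is approximated on $[0,\infty)$ at a geometric rate by polynomials in one resolvent \cite{SSV,OSV}. For the wave equation, resolving the discrete dynamics up to a fixed time takes about $N^{1/d}$ steps, hence about $N^{1+1/d}$ operations. We ask whether the parabolic result has a hyperbolic counterpart.

Time stepping can be avoided in smooth media with wave atoms \cite{DY}, and other approaches use sampled eigenfunctions \cite{DP} or precomputed rational approximations \cite{HBMW}. Less is known about obstructions. The cost $N^{1+1/d}$ serves as the classical baseline for quantum wave solvers \cite{Bo,Je}, but it is the cost of particular algorithms. Reductions from general linear algebra are known for structured static systems \cite{KZ}; see also \cite{Au} for Maxwell's equations. The closest results are the hardness theorems for coupled oscillators \cite{Ba} and for geometrically local linear dynamics \cite{SF}. These concern succinctly described systems of exponential size and do not exclude a cost linear in $N$. We know of no earlier bound of the form $N^{1+c}$, conditional or not, for arbitrary solvers of the problem considered here.

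In Section \ref{sec:pde} we state such a bound. A solver of cost $N^\beta\ln^{\mathcal O(1)}(N/\eps)$ counts the satisfying assignments of a branching program with $v$ variables and $2^{o(v)}$ nodes in time $2^{(\beta/\beta_d+o(1))v}$, where
\begin{equation}\label{eq:beta}
\beta_d:=1+\frac{d-1}{d^2},\qquad \beta_2=\frac54,\qquad\beta_3=\frac{11}9 .
\end{equation}
A near-linear solver in the plane would thus run through $2^v$ assignments in time $2^{0.8v+o(v)}$. If exhaustive search is essentially optimal, then of the factor $N^{1/d}$ paid by time stepping, the power $1-1/d$ is unavoidable. This reduction needs more than grid-size accuracy. At grid-size accuracy we give a separate reduction from matrix multiplication.

In Section \ref{sec:net} we construct a medium of bounded contrast in which waves travel along the lines of a lattice and turn at weak perturbations of the density. The solution at the final time counts lattice paths according to their length. We also show that, if the exponent of matrix multiplication is $2$, then $\beta_d$ is the largest exponent that these paths can yield. In Section \ref{sec:walk} we use the paths to enumerate $N^{\beta_d-o(1)}$ candidate solutions. The proofs are in Section \ref{sec:app}.

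Several ingredients are borrowed. The guided waves are built from the defect mode of a dimerized chain \cite{SSH}, placed in a separable medium as in \cite{WJHJ}, and analyzed by a multiple scattering expansion \cite{Fo}. Streaming data through a fixed array is the principle of systolic computation \cite{KL}. The use of Behrend's sets \cite{Be} to force many guesses of one value to agree comes from \cite{ABHS}. Encoding a search in closed walks appears in \cite{LVW}, and adding into a register that already holds data is the idea of catalytic computation \cite{BCKLS}.

\section{The wave PDE with rough coefficients}\label{sec:pde}

\subsection{The PDE}
Let $d\in\{2,3\}$ and consider
\[
\mu\,\partial_t^2u-\operatorname{div}(a\nabla u)=0\quad\text{in }(0,1)^d,\qquad u=0\quad\text{on the boundary}.
\]
We use multilinear elements on a uniform grid of mesh size $h$ with $N$ interior nodes. The coefficients $a,\mu$ are scalar, constant on each cell, and take values in $[1/2,64]$. With $M$ and $K$ the mass and stiffness matrices, the nodal values solve
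\begin{equation}\label{eq:ode}
M\ddot q+Kq=0 ,
\end{equation}
which is the system of \cite[Sec.~3]{OZ} without forcing. Write $\|(q,\dot q)\|_E^2:=q^TKq+\dot q^TM\dot q$.

\begin{Definition}
A \emph{solver of accuracy $\eps$} receives the grid, the coefficients and $(q(0),\dot q(0))$, as dyadic numbers of $\mathcal O(\ln(N/\eps))$ bits. It returns $(q(1),\dot q(1))$ with an error of $\|\cdot\|_E$-norm at most $\eps\|(q(0),\dot q(0))\|_E$. It may be randomized, with success probability $2/3$. Its cost is its running time on a random access machine, precomputation included.
\end{Definition}

Throughout, $C$ and $c$ denote positive constants that depend only on $d$.

\subsection{The list problem}

\begin{Definition}\label{def:list}
An \emph{item} is a sequence $\alpha=(\alpha(1),\dots,\alpha(L))$ of $S\times S$ matrices with entries in $\{0,1\}$. Given $d$ lists of $V$ items, the \emph{list problem} is to compute
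\begin{equation}\label{eq:list}
\sum_{\alpha_1,\dots,\alpha_d}\Big[\prod_{t=1}^L\alpha_1(t)\cdots\alpha_d(t)\Big]_{1,1},
\end{equation}
where $\alpha_i$ runs over the $i$th list and the factors are ordered by increasing $t$. We call the row and column indices \emph{states}.
\end{Definition}

\begin{Example}\label{ex:ov}
The problem $d$-OV (orthogonal vectors) asks whether $d$ lists of $V$ subsets of $\{1,\dots,D\}$ contain one set each with empty common intersection. The number $D$ is called its dimension. Split the ground set into $L$ blocks of at most $w$ elements. The $S=2^w$ states are the subsets of a block, and state $1$ is $\emptyset$. Let $\alpha_1(t)$ send $\emptyset$ to the $t$th block of the first set, and let $\alpha_i(t)$, $i\ge2$, intersect the state with the $t$th block of the $i$th set. In $\alpha_d(t)$ keep only the column of $\emptyset$. Then \eqref{eq:list} counts the solutions.
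\end{Example}

\begin{Example}\label{ex:bp}
A \emph{branching program} is an acyclic graph with a start node and an accepting sink, in which every node other than a sink reads one of $v$ Boolean variables and has one outgoing edge for each value. Let the states be its $S$ nodes, with state $1$ the start. Split the variables into $d$ groups and list the assignments of each, so that $V=2^{\lceil v/d\rceil}$ after padding with zero items. For $t\le S$, let $\alpha_i(t)$ follow an edge if the current node reads a variable of group $i$, and stay in place otherwise. One more round sends the accepting sink to state $1$ and annihilates the other states. Then $L=S+1$ and \eqref{eq:list} counts the accepted assignments.
\end{Example}

\subsection{Lower bounds}
The following reduction is unconditional. It is proved in Subsection \ref{pf:main}.

\begin{Theorem}\label{thm:main}
Let $L=V^{o(1)}$. The list problem can be solved by one call to a solver of \eqref{eq:ode} with
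\[
N\le V^{d/\beta_d+o(1)}S^C,\qquad \eps=h^{CL^2},
\]
and $V^{d/\beta_d+o(1)}S^C$ further operations. In this call $a$ is periodic with values in $\{1,4,16,64\}$, and $|\mu-a|\le h$.
\end{Theorem}

\begin{Corollary}\label{cor:main}
Let $\beta\ge1$.
\begin{enumerate}
\item Suppose that \eqref{eq:ode} can be solved to every accuracy $\eps$ at cost $N^\beta\ln^{\mathcal O(1)}(N/\eps)$. Then the accepted assignments of branching programs with $2^{o(v)}$ nodes can be counted in time $2^{(\beta/\beta_d+o(1))v}$, and $d$-OV in dimension $V^{o(1)}$ can be solved in time $V^{d\beta/\beta_d+o(1)}$.
\item Suppose only that for every fixed $p$ there is a solver of accuracy $h^p$ and cost $\mathcal O(N^\beta)$. Then for all fixed $A,\delta>0$, $d$-OV in dimension $A\log_2V$ can be solved in time $\mathcal O(V^{d\beta/\beta_d+\delta})$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (1), use Example \ref{ex:bp}, and Example \ref{ex:ov} with $w=1$. For (2), take $w=\lceil\delta'\log_2V\rceil$ with $\delta'$ small in terms of $\delta$ and $\beta$. Then $L$ is bounded and $S\le2V^{\delta'}$.
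\end{proof}

\begin{Remark}[The hypotheses]
The branching program hypothesis says that satisfiability of programs with $2^{o(v)}$ nodes has no randomized algorithm of time $2^{(1-\delta)v}$ with $\delta>0$. It is of the type introduced in \cite{AHVW}, where such algorithms are related to circuit lower bounds. It forces $\beta\ge\beta_d$ in (1).

The logarithmic-dimension $d$-OV hypothesis (see \cite{Wi}) says that no single $\delta>0$ gives time $\mathcal O(V^{d-\delta})$ for all $A$. It forces $\beta\ge\beta_d$ in (2).

Several other hypotheses were reported false in 2026, among them the strong exponential time hypothesis for clauses of fixed width (see \cite{Ag,Fi}). This removes one argument for the second hypothesis above. We know of no refutation of either.
\end{Remark}

The next theorem, proved in Subsection \ref{pf:grid}, concerns the accuracy used in \cite{OZ}.

\begin{Theorem}\label{thm:grid}
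Suppose that \eqref{eq:ode} has a solver of accuracy $h$ and cost $\mathcal O(N^\beta)$, $\beta\ge1$. Then for every $\delta>0$ the integer product of two $n\times n$ matrices with entries in $\{0,1\}$ can be computed by a randomized algorithm in time $\mathcal O(n^{3d\beta/(d+1)+\delta})$.
\end{Theorem}

Thus any $\beta<1+1/d$ gives subcubic matrix multiplication, and $\beta=1$ in the plane gives time $n^{2+\delta}$. In view of the bound $\omega\le9/4$ announced in \cite{OA} for the exponent of matrix multiplication, Theorem \ref{thm:grid} cannot support an exponent above $9/8$ for $d=2$ or above $1$ for $d=3$. The exponents \eqref{eq:beta} exceed both.

\begin{Remark}[Scope]
Like \cite[Sec.~6]{OZ}, our results take the finite-element system as the problem to be solved. The waves we use oscillate on the scale of the coefficients, which is that of the mesh. We claim nothing for the PDE with smooth data. We do not obtain $\beta_d$ at accuracy $h$, and the gap between $\beta_d$ and $1+1/d$ remains.
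\end{Remark}

\section{Scattering networks}\label{sec:net}

\subsection{Paths and responses}
We identify the $d$ axes with their unit vectors and write $x_e$ for the coordinate of $x$ along the axis $e$. A \emph{line} is an axis-parallel line of $\Z^d$ that meets $\{0,\dots,n\}^d$.

\begin{Definition}\label{def:net}
A \emph{network} of size $n$ and depth $k$ consists of:
\begin{itemize}
\item \emph{sites} $x\in\{0,\dots,n\}^d$, each with a level in $\{1,\dots,k\}$ and a weight $b(x)\in\{0,\pm1\}$;
\item \emph{input lines} parallel to an axis $\ein$, each carrying a polynomial $f(z)$ of degree at most $n$ with coefficients in $\{0,1\}$;
\item \emph{output lines} parallel to an axis $\eout$.
\end{itemize}
We require that
\begin{enumerate}
\item[(N1)] no line contains two sites whose levels differ by more than one;
\item[(N2)] input lines contain only sites of level $1$, output lines contain only sites of level $k$, and no line is of both kinds.
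\end{enumerate}
A \emph{path} to the output line $l$ is a sequence of sites $x^1,\dots,x^k$ of levels $1,\dots,k$ such that $x^1$ lies on an input line, consecutive sites share a line, and $x^k\in l$. The \emph{response} of $l$ is
\begin{equation}\label{eq:resp}
F_l(z):=\sum_{\text{paths to }l}f(z)\;z^{\,x^1_{\ein}+\sum_{r<k}|x^{r+1}-x^r|+n-x^k_{\eout}}\prod_{r=1}^kb(x^r),
\end{equation}
where $f$ belongs to the input line of $x^1$. We call the exponent of $z$ the \emph{length} of the path.
\end{Definition}

Note that $\deg F_l\le(k+2)n$ and that, by (N1) and (N2), a path turns by a right angle at each of its sites. Multiplying $n$ and all coordinates by $4$ and replacing $f(z)$ by $f(z^4)$ replaces $F_l(z)$ by $F_l(z^4)$. We call the result a \emph{dilated} network.

\begin{Example}\label{ex:mm}
Let $d=2$ and let $A,B$ be $0/1$ matrices indexed by $\{0,\dots,n-1\}$. Take size $2n$, depth $1$, and $b(i,j)=A_{ij}$. Let the input line $x_2=j$ carry $z^j\sum_tB_{jt}z^t$. The response of the output line $x_1=i$ is $z^{i+2n}\sum_t(AB)_{it}z^t$. For $d=3$, parallel planes hold $n$ such products.
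\end{Example}

\subsection{The medium}
Put $T=1/h$ and multiply space and time by $T$. After a translation the nodes are the points of $\Z^d$ in $(-T/2,T/2)^d$ and the final time is $T$. Relative errors in energy norm are unchanged. In these units
\begin{equation}\label{eq:norms}
c\|\dot q\|_2\le\|(q,\dot q)\|_E\le C\|(q,\dot q)\|_2 .
\end{equation}

\begin{Construction}\label{con:medium}
Given a dilated network of size $n$ and an odd integer $P$, let $T:=40P^3n$. For $j\in\Z$ let $\sigma_j:=4$ if the remainder of $j$ modulo $P$ is odd, and $\sigma_j:=1$ otherwise. On the cell $j+(0,1)^d$ set $a:=\sigma_{j_1}\cdots\sigma_{j_d}$. For every site $x$ we have $a=1$ on the $2^d$ cells around the node $Px$. On these cells set $\mu:=1+\eta\,b(x)$, where $\eta$ is a small real number. Elsewhere set $\mu:=a$.
\end{Construction}

The sequence $\sigma$ alternates, except for one defect at each multiple of $P$. At frequencies close to $\sqrt{3(d-1)}$, a wave must be bound to a defect in $d-1$ coordinates, and it propagates in the remaining one. The following theorem, proved in Subsection \ref{pf:exp}, makes this precise.

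\begin{Theorem}\label{thm:exp}
In Construction \ref{con:medium}, let $P\ge\max(C,k+3)$. There are real initial data, independent of $\eta$, with the following properties.
\begin{enumerate}
\item Their Euclidean norm is at most $CP^{1/2}n^{d/2}$, and they can be computed to accuracy $e^{-P}$ in time $T^d(P\ln T)^C$.
\item Let $l$ be an output line and $t\in4\Z\cap[0,(k+2)n]$. Let $F_{l,t}$ be the coefficient of $z^t$ in $F_l$, and let $y$ be the point of $l$ with $y_{\eout}=(P+1)n-t$. There are real numbers $w_k,w_{k+1},\dots$, independent of $\eta$, such that
\begin{equation}\label{eq:wk}
|w_k-F_{l,t}|\le(Cn)^{k+1}e^{-cP}
\end{equation}
and, whenever $\bar k\ge k$ and $\rho:=CPn|\eta|\le1/2$, the solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:exp}
\Big|\dot q_{Py}(T)-\sum_{r=k}^{\bar k}\eta^rw_r\Big|\le T^C\big(\rho^{\bar k+1}+e^{-cP}\big).
\end{equation}
\end{enumerate}
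\end{Theorem}

\begin{Corollary}\label{cor:net}
Let $n\ge\max(C,k)$. All responses of a network of size $n$ and depth $k$ can be computed exactly by one call to a solver of accuracy $h^{Ck^2}$, with $n\le1/h\le n(k\ln n)^C$ and $|\mu-a|\le h$, and $n^d(k\ln n)^C$ further operations.
\end{Corollary}

\begin{proof}
Dilate the network and keep the name $n$ for its size. Let $\eta$ be a power of two within a factor two of $n^{-C_1k}$, and let $P$ be the first odd integer above $C_2k^2\ln n$. For large $n$ we have $P\le n^3$ and $T\le n^{11}$. Apply Theorem \ref{thm:exp} with $\bar k=k$. By \eqref{eq:norms} and conservation of energy, the computed value of $\eta^{-k}\dot q_{Py}(T)$ differs from the integer $F_{l,t}$ by at most
\[
n^{Ck}\big(\eta+\eta^{-k}e^{-cP}+\eta^{-k}\eps\big),
\]
where $C$ and $c$ do not depend on $C_1,C_2$. This includes the rounding of the initial data. Choose $C_1$ large, then $C_2$ large, then $\eps=h^{C_3k^2}$ with $C_3$ large. The error is then less than $1/2$.
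\end{proof}

\subsection{The complexity of networks}
The following upper bound, proved in Subsection \ref{pf:upper}, limits what any reduction through networks can give.

\begin{Theorem}\label{thm:upper}
The responses of a network of size $n$ and depth $k$ can be computed in $k^Cn^{d+(\omega-1)(d-1)/d+o(1)}$ arithmetic operations.
\end{Theorem}

For $\omega=2$ and $k=n^{o(1)}$ this is $(n^d)^{\beta_d+o(1)}$, which matches the exponent of Theorem \ref{thm:main}.

\section{Solving the list problem with local walks}\label{sec:walk}

\subsection{Local walks}
We want to run many independent computations in small cubes. However, a line crosses the whole domain and so couples all the cubes that it meets. Theorem \ref{thm:walk} below, proved in Subsection \ref{pf:walk}, removes this coupling by cancellation. For $x\in\Z^d$ write $\bar x:=(x_1,\dots,x_{d-1})$.

\begin{Definition}\label{def:walk}
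A \emph{walk sum} is specified by a range $R\le n$, axes $e_1,\dots,e_k$, a set $\mathcal T\subset\{1,\dots,k\}$ of \emph{timed} steps, $S\times S$ matrices $b_0(x),\dots,b_k(x)$ for $x\in\{0,\dots,n\}^d$, and polynomials $f_{\bar x}$ of degree at most $n$. All entries and coefficients are in $\{0,1\}$. Its values are the Laurent polynomials
\[
W_{\bar y}(Y):=\sum f_{\bar x^0}(Y)\,Y^{-\sum_{r\in\mathcal T}D_r}\,\big[b_0(x^0)\cdots b_k(x^k)\big]_{1,1},
\]
where the sum is over all $x^0,\dots,x^k$ with $x^r-x^{r-1}=D_re_r$, $|D_r|\le R$ and $\bar x^k=\bar y$.
\end{Definition}

\begin{Theorem}\label{thm:walk}
All values of a walk sum can be obtained from the responses of one network of depth $\mathcal O(k)$ and size at most $n(2kS)^C$, with $n^d(2kS\ln n)^C$ further operations. The size of this network is at least $n$ and at least its depth.
\end{Theorem}

\subsection{Enumerating tuples}
A cube of side about $m$ has about $m^d$ points, but it will examine about $m^{2d-1}$ tuples of items. The walk therefore cannot remember its tuple. It guesses the missing part again in each of the $L$ rounds, and only the sums of the guesses are recorded, in its position and in its arrival time. The following lemma shows that these sums suffice.

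\begin{Lemma}[Behrend \cite{Be}]\label{lem:beh}
If $L=m^{o(1)}$, one can construct in time $m^{1+o(1)}$ a set $\B\subset\{0,\dots,m-1\}$ of size $m^{1-o(1)}$ such that, for $y_1,\dots,y_L\in\B$, the number $(y_1+\dots+y_L)/L$ belongs to $\B$ only when $y_1=\dots=y_L$.
\end{Lemma}

\begin{proof}
Let $p=\lfloor(\ln m/\ln2L)^{1/2}\rfloor$ and $s=\lfloor m^{1/p}/L\rfloor$. Among the integers with $p$ digits in base $Ls$, all less than $s$, keep those with the most frequent sum of squared digits. There are at least $s^p/(ps^2)=m^{1-o(1)}$ of them. Adding $L$ of them produces no carry, and an average of points of a sphere lies on that sphere only if the points coincide.
\end{proof}

\begin{Construction}\label{con:walk}
Cut each of the first $d-1$ lists into groups indexed by $\{0,\dots,m-1\}\times\B$, and cut the last list into groups indexed by $\B$. Pad the groups with zero items. Put $R:=(L+1)m$ and $n:=3R^d$, and consider the $m^{d(d-1)}$ cubes
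\[
(2R+1)I+\{0,\dots,R\}^d,\qquad I\in\{0,\dots,m^{d-1}-1\}^d .
\]
Choose $m$ so that each choice of one group per list can be given a cube of its own. Write $\xi\in\{0,\dots,R\}^d$ for the coordinates within a cube. All matrices not specified below are zero.

In each assigned cube, $b_0$ is the identity where $\xi_d=0$. A line parallel to the axis $d$ whose local coordinates $\xi_1,\dots,\xi_{d-1}$ are all less than $m$ carries the polynomial $Y^{R\xi_1+\dots+R^{d-1}\xi_{d-1}}$. Other lines carry $0$. Each round $t=1,\dots,L$ consists of the following $2d$ steps, where the conditions refer to the point of arrival.
\begin{enumerate}
\item For $i=1,\dots,d-1$, make two steps. First move along the axis $d$. If $y:=\xi_d-\xi_i\in\B$ and $u:=\xi_i-(t-1)y\in\{0,\dots,m-1\}$, the matrix is $\alpha(t)$ for the item $\alpha$ of index $(u,y)$ in the $i$th group. Then move along the axis $i$, with the identity matrix where $\xi_i=\xi_d$.
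\item Move along the axis $d$. If $\xi_d\in\B$, the matrix is $\alpha(t)$ for the item $\alpha$ of index $\xi_d$ in the last group. Then make a timed step along the axis $d$, with the identity matrix where $\xi_d=0$.
\end{enumerate}
\end{Construction}

\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
The number of choices of groups in Construction \ref{con:walk} is $\lceil V/(m|\B|)\rceil^{d-1}\lceil V/|\B|\rceil$. By Lemma \ref{lem:beh}, this is at most $m^{d(d-1)}$ for some $m=V^{d/(d^2+d-1)+o(1)}$; note that $m^2\le V$ for such $m$ and large $V$. Hence
\[
n^d=V^{d^3/(d^2+d-1)+o(1)}=V^{d/\beta_d+o(1)},\qquad k=2dL .
\]
Theorem \ref{thm:walk} and Corollary \ref{cor:net} compute all the $W_{\bar y}$ within the stated bounds. It remains to extract \eqref{eq:list}.

Distinct cubes are at distance more than $R$, so a walk with nonzero contribution stays in one cube. Let $u_i$ and $\xi_i$, $i<d$, be its initial and final local coordinates. Let $y_{i,t}\in\B$ be the value of $y$ chosen for the $i$th list in round $t$, where $y_{d,t}$ is the value of $\xi_d$ before the timed step. Then
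\[
\xi_i=u_i+\sum_ty_{i,t}\quad(i<d),
\]
and the walk contributes to the power $Y^{w+Ru_1+\dots+R^{d-1}u_{d-1}}$, where $w=\sum_ty_{d,t}<R$. Thus $\bar y$ determines the $\xi_i$, and the digits of the exponent in base $R$ determine $w$ and the $u_i$.

Add the coefficients of the $W_{\bar y}$ for which $w/L\in\B$ and $(\xi_i-u_i)/L\in\B$ for all $i<d$. By Lemma \ref{lem:beh}, this retains exactly the walks for which each $y_{i,t}=y_i$ is independent of $t$. Such a walk begins round $t$ with $i$th coordinate $u_i+(t-1)y_i$. It therefore uses the items $(u_1,y_1),\dots,(u_{d-1},y_{d-1}),y_d$ in every round. Conversely, each tuple of items of the cube determines exactly one such walk, and its coordinates do not exceed $R$. The sum equals \eqref{eq:list}. \qed

\subsection{Proof of Theorem \ref{thm:walk}}\label{pf:walk}
Let $e_0$ and $e_{k+1}$ both be the axis $d$. By inserting untimed steps of range $0$ with identity matrices, we may assume that $k\ge1$ and that consecutive axes among $e_0,\dots,e_{k+1}$ differ. Step $r$ now has a range $R_r\in\{0,R\}$. Extend $b_r$ by zero outside $\{0,\dots,n\}^d$.

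\paragraph{Step 1: signed lengths.}
Let $\varsigma_r=-1$ for timed steps and $\varsigma_r=1$ for the others. Write $\langle\bar x\rangle:=x_1+\dots+x_{d-1}$. Since $\sum_rD_r$ is the change in the sum of all coordinates,
\[
x^0_d+\sum_r\varsigma_rD_r-x^k_d=\langle\bar x^k\rangle-\langle\bar x^0\rangle-2\sum_{r\in\mathcal T}D_r .
\]
With $\tilde f_{\bar x}(Z):=Z^{\langle\bar x\rangle}f_{\bar x}(Z^2)$ we obtain
\begin{equation}\label{eq:signed}
Z^{\langle\bar y\rangle}W_{\bar y}(Z^2)=\sum\tilde f_{\bar x^0}(Z)\,Z^{x^0_d-x^k_d}\prod_r\big(Z^{\varsigma_rD_r}1_{|D_r|\le R_r}\big)\big[b_0(x^0)\cdots b_k(x^k)\big]_{1,1},
\end{equation}
where the $D_r$ are now unrestricted.

\paragraph{Step 2: removing the ranges.}
For every integer $D$,
\[
H(D):=Z^{|D|}-Z^{1+|D+1|}=(1-Z^2)Z^D1_{D\ge0}.
\]
Hence $(1-Z^2)Z^D1_{|D|\le R_r}=Z^{-R_r}H(D+R_r)-Z^{R_r+1}H(D-R_r-1)$. Replacing $D$ by $\varsigma_rD$ gives
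\begin{equation}\label{eq:four}
(1-Z^2)Z^{\varsigma_rD}1_{|D|\le R_r}=\sum_{(\delta,\varphi)}\pm Z^{\varphi+|D+\varsigma_r\delta|}.
\end{equation}
Here $(\delta,\varphi)$ takes the four distinct values $(R_r,-R_r)$, $(R_r+1,1-R_r)$, $(-R_r-1,R_r+1)$, $(-R_r,R_r+2)$, with signs $+,-,-,+$.

Multiply \eqref{eq:signed} by $(1-Z^2)^k$ and expand with \eqref{eq:four}. For each choice of terms put
\[
\Delta^r:=\sum_{i\le r}\varsigma_i\delta_ie_i,\qquad\Phi^r:=\sum_{i\le r}\varphi_i,\qquad X^r:=x^r+\Delta^r .
\]
Then $|X^r-X^{r-1}|=|D_r+\varsigma_r\delta_r|$. Every component of $(\Delta^r,\Phi^r)$ has the form $i+jR$ with $|i|\le2k$ and $|j|\le k$. We can therefore enlarge the states to triples $(s,\Delta,\Phi)$, of which there are $\tilde S\le S(2k)^C$.

Let $\tilde b_0(X)$ act as $b_0(X)$ on $s$ and leave $\Delta,\Phi$ unchanged. For $r\ge1$ and each term of \eqref{eq:four}, let the entry of $\tilde b_r(X)$ from $(s,\Delta,\Phi)$ to $(s',\Delta',\Phi+\varphi)$, where $\Delta'=\Delta+\varsigma_r\delta e_r$, be $\pm b_r(X-\Delta')_{s,s'}$. Other entries are zero. For a new state $\tilde s$ define
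\begin{equation}\label{eq:tilde}
\tilde W_{\bar y,\tilde s}(Z):=\sum\tilde f_{\bar X^0}(Z)\,Z^{X^0_d+\sum_r|X^r-X^{r-1}|-X^k_d}\big[\tilde b_0(X^0)\cdots\tilde b_k(X^k)\big]_{(1,0,0),\tilde s},
\end{equation}
summed over $X^r-X^{r-1}\in\Z e_r$ and $\bar X^k=\bar y$. The expansion reads
\[
(1-Z^2)^kZ^{\langle\bar y\rangle}W_{\bar y}(Z^2)=\sum_{\Delta,\Phi}Z^{\Phi+\Delta_d}\,\tilde W_{\bar y+\bar\Delta,(1,\Delta,\Phi)}(Z).
\]
Division by $1-Z^2$ is a running sum, so it suffices to compute \eqref{eq:tilde}. The exponent in \eqref{eq:tilde} is translation invariant. We may thus assume that all $X^r$ lie in $\{0,\dots,\tilde n\}^d$ and that $\deg\tilde f\le\tilde n$, with $n\le\tilde n\le Ckn$.

\paragraph{Step 3: removing the states.}
We store the state in the fine position of a site. Number the states $0,\dots,\tilde S-1$, the initial state being $0$, and put $Q:=2(k+2)^2\tilde S$. For $0\le r\le k$ and an axis $e$, let
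\[
\iota(r,e):=\max\big(\{0\}\cup\{i+1:0\le i\le r,\ e_i=e\}\big).
\]
The network has size $Q(\tilde n+1)$. Its sites of level $r+1$ are the points $QX+o$, $X\in\{0,\dots,\tilde n\}^d$, whose offset $o$ satisfies $\lfloor o_e/\tilde S\rfloor=\iota(r,e)$ for every axis $e$. The weight of such a site is the entry of $\tilde b_r(X)$ from the state $o_{e_{r-1}}\bmod\tilde S$ (the state $0$ if $r=0$) to the state $o_{e_r}\bmod\tilde S$. The input lines are parallel to the axis $d$, have transverse coordinates $Q\bar X$, and carry $\tilde f_{\bar X}(z^Q)$. The output lines are the parallels to the axis $d$ through the sites of level $k+1$.

Let $r<r'$. Sites of levels $r+1$ and $r'+1$ have different offsets along $e_{r'}$, and also along $e_{r'-1}$ if $r'\ge r+2$. This proves (N1), and shows that a path reaches level $r+1$ along $e_r$. Sites of level at least $2$ have a nonzero offset along $e_1$, and only sites of level $k+1$ have $\lfloor o_{e_k}/\tilde S\rfloor=k+1$. Both axes are transverse to the axis $d$, so (N2) holds.

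A move along $e_r$ preserves the offset along $e_{r-1}$. Paths therefore correspond one to one to pairs formed by a sequence $(X^r)$ and a sequence of states, and their weights are the terms of the matrix product in \eqref{eq:tilde}. The output line determines $\bar X^k$ and the last state.

All offsets are less than $(k+2)\tilde S$, and a length is a sum of $k+2$ segments. So the length of a path, minus $Q(\tilde n+1)$, differs by less than $Q/2$ from $Q$ times the exponent in \eqref{eq:tilde}. We recover \eqref{eq:tilde} by rounding the exponents of the responses to multiples of $Q$ and adding the responses with the same $\bar X^k$ and last state. All integers involved have $\mathcal O(k\ln(Q\tilde n))$ bits. \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{pf:exp}
We construct an approximate solution on all of $\Z^d$. In this subsection $K$ and $M$ are the matrices on $\Z^d$ for $\eta=0$. In one dimension put $\mathsf D_j:=\sigma_{j-1}+\sigma_j$ and $(Ju)_j:=(\sigma_{j-1}u_{j-1}+\sigma_ju_{j+1})/\mathsf D_j$. The stiffness and mass matrices with weight $\sigma$ are
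\[
K_1=\mathsf D(1-J),\qquad M_1=\mathsf D(2+J)/6 .
\]
We have $M=M_1^{\otimes d}$, and $K$ is the sum of the $d$ products in which one factor $M_1$ is replaced by $K_1$. All these matrices commute with translations by $P$ and reflections of the coordinates. We will need three lemmas.

A superscript $\circ$ refers to the medium with a single defect: $\sigma^\circ_j=\sigma^\circ_{-1-j}$ equals $1$ for even $j\ge0$ and $4$ for odd $j\ge0$. It agrees with $\sigma$ for $-P\le j<P$. Define $\zeta(2i):=\zeta(0)(-1/4)^{|i|}$ and $\zeta(2i+1):=0$. Then $J^\circ\zeta=0$, so that $K_1^\circ\zeta=3M_1^\circ\zeta$. We take $\zeta(0)=\sqrt{9/8}$, which gives $\zeta^TM_1^\circ\zeta=1$.

\begin{Lemma}\label{lem:gap}
On the $M_1^\circ$-orthogonal complement $\zeta^\perp$ of $\zeta$, the spectrum of $(M_1^\circ)^{-1}K_1^\circ$ lies in $[0,12/13]\cup[48/7,12]$.
\end{Lemma}

\begin{proof}
Use the scalar product with weight $\mathsf D^\circ$. For it, $J^\circ$ is a self-adjoint contraction, and the complement of $\zeta$ is the same. For $j\ne0$ we have $\mathsf D^\circ_j=5$ and $(J^\circ w)_j=(4w_{j'}+w_{j''})/5$, where $j'$ and $j''$ are the neighbors of $j$. The map $j\mapsto j'$ permutes $\Z\setminus\{0\}$, and $j\mapsto j''$ takes each nonzero value at most once. Hence $\|J^\circ w\|\ge\frac35\|w\|$ if $w_0=0$.

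For $u\perp\zeta$, the vector $w=u-u_0\zeta/\zeta(0)$ satisfies $w_0=0$, $J^\circ w=J^\circ u$ and $\|w\|\ge\|u\|$. So the spectrum of $J^\circ$ on $\zeta^\perp$ lies in $\{3/5\le|\kappa|\le1\}$. Apply the map $\kappa\mapsto6(1-\kappa)/(2+\kappa)$.
\end{proof}

Let $\Theta$ be the rectangle $\pi/8\le\Re\theta\le7\pi/8$, $|\Im\theta|\le1/8$, and write $z=e^{i\theta}$.

\begin{Lemma}\label{lem:bloch}
For $P\ge C$ there are functions $E$, $\gamma$ and $\psi(j)$, $j\in\Z$, analytic in $\theta$ on a fixed neighborhood of $\Theta$, with the following properties.
\begin{enumerate}
\item $K_1\psi=EM_1\psi$, $\psi(0)=1$, $\psi(j+P)=z\psi(j)$, $|\psi(j)|\le C|z|^{j/P}$ and $|E|\le CP^{-2}$.
\item The kernel $g(j,j'):=\gamma\,\psi(\max(j,j'))\,\psi(-\min(j,j'))$ satisfies $(K_1-EM_1)g=I$, and $cP\le|\gamma|\le CP$.
\item Put $\lambda:=3(d-1)+E$ and $\nu:=\sqrt\lambda$. Then $\nu$ is real for real $\theta$, and $\frac1{20}\le P^2\Im\nu/\Im\theta\le2$ for nonreal $\theta\in\Theta$.
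\end{enumerate}
\end{Lemma}

\begin{proof}
The equation $K_1u=EM_1u$ means $Ju=\kappa u$ with $\kappa=(6-2E)/(6+E)$. In terms of $p_j:=P\sigma_j(u_{j+1}-u_j)$ it reads
\[
u_{j+1}=u_j+\frac{p_j}{P\sigma_j},\qquad p_{j+1}=p_j-P(1-\kappa)\mathsf D_{j+1}u_{j+1}.
\]
Put $E=(4\xi/5P)^2$, with $\xi$ in a bounded subset of $\mathbb C$. Between defects, two consecutive steps multiply $(u,p)$ by
\[
I+\frac2P\begin{pmatrix}0&5/8\\-8\xi^2/5&0\end{pmatrix}+\mathcal O(P^{-2}).
\]
Let $\uev$ be the even solution with $\uev_0=1$, and let $\uod$ be the odd solution with $\uod_1=1/P$. Their values of $(u_0,p_0)$ are $(1,\mathcal O(1/P))$ and $(0,1)$. Both are therefore bounded on $[-P,P]$, and as $P\to\infty$
\[
\uev_P\to\cos\xi,\qquad\uod_P\to\frac{5\sin\xi}{8\xi},
\]
locally uniformly in $\xi$. The cosine is injective on the strip $0<\Re\xi<\pi$. By Rouch\'e's theorem, $\uev_P=\cos\theta$ has a unique solution $\xi(\theta)$ near $\theta$. It is analytic, is real for real $\theta$, and tends to $\theta$ uniformly on a neighborhood of $\Theta$.

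Set $\psi:=\uev+i\sin\theta\;\uod/\uod_P$, so that $\psi(\pm P)=z^{\pm1}$. The solution $\psi(\cdot+P)-z\psi$ vanishes at $0$ and at $-P$. Since $\uod_P\neq0$, it vanishes identically. This proves (1).

The equation in (2) holds off the diagonal. On the diagonal it suffices to check it at $j'=0$, because the Wronskian of $\psi$ and $\psi(-\,\cdot)$ is constant. Since $K_1-EM_1=(1+E/6)\mathsf D(\kappa-J)$, this gives
\[
\gamma=\frac{iP\uod_P}{2(1+E/6)\sin\theta},
\]
which has modulus of order $P$. Finally, $P^2\nu'(\theta)\to16\theta/(25\sqrt{3(d-1)})$ uniformly on $\Theta$. The real part of the limit lies between $0.1$ and $1.1$. Integrating along vertical segments gives (3).
\end{proof}

Let $\tilde\zeta$ be $\zeta$ truncated to $|j|\le P/4$. For a sequence $w$ on $\Z$, write $[w]_e(j):=w(j_e)\prod_{e'\ne e}\tilde\zeta(j_{e'})$. Since $\tilde\zeta-\zeta$ and $(K_1-3M_1)\tilde\zeta$ are $\mathcal O(e^{-cP})$, the tensor structure gives, in the maximum norm,
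\begin{equation}\label{eq:wire}
(K-\lambda M)[w]_e=\big((K_1-EM_1)w\big)\otimes(M_1^\circ\zeta)^{\otimes(d-1)}+\mathcal O(e^{-cP}\|w\|_\infty),
\end{equation}
where the first factor acts in the coordinate $e$. The \emph{patch} of $x\in\Z^d$ is $Px+\{-1,0,1\}^d$. For a vector $s$ supported on the patch of $0$, let $s_e$ be the sequence obtained by contracting $s$ with $\zeta$ in all coordinates except $e$.

\begin{Lemma}\label{lem:green}
There is a linear map $s\mapsto G_0s$, analytic in $\theta$, with $G_0s$ supported in $|j|_\infty\le P/4$ and $\|G_0s\|_\infty\le C\|s\|_\infty$, such that
\[
Gs:=G_0s+\sum_e[gs_e]_e
\]
satisfies $\|(K-\lambda M)Gs-s\|_\infty\le Ce^{-cP}\|s\|_\infty$ for real $\theta\in\Theta$.
\end{Lemma}

\begin{proof}
Let $\|s\|_\infty=1$ and $\mathcal A:=(M^\circ)^{-1}K^\circ-3(d-1)$. For the $M^\circ$ scalar product, $\ell^2(\Z^d)$ is the orthogonal sum of $2^d$ invariant subspaces, obtained by choosing $\mathbb C\zeta$ or $\zeta^\perp$ in each coordinate. On a subspace with $i$ factors $\zeta^\perp$, a spectral value of $\mathcal A$ is $3(1-i)$ plus a sum of $i$ numbers from the set in Lemma \ref{lem:gap}. For $i\in\{0,2,3\}$ its modulus therefore lies in $[6/7,30]$.

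Let $\Pi_e$ project onto $\zeta$ in every coordinate except $e$, and put $v:=(1-\sum_e\Pi_e)(M^\circ)^{-1}s$. Then $v$ has no component with $i=1$, and
\begin{equation}\label{eq:split}
s=M^\circ v+\sum_es_e\otimes(M_1^\circ\zeta)^{\otimes(d-1)} .
\end{equation}
Since $E$ is small, $(\mathcal A-E)w=v$ is solved by
\[
w=\sum_{r\ge0}w^r,\qquad w^r:=30^{-2}(\mathcal A+E)\big(1-30^{-2}(\mathcal A^2-E^2)\big)^rv,\qquad\|w^r\|_2\le C(1-c)^r .
\]

In the norm $\sup_je^{|j|_1/2}|u(j)|$, the operator $J^\circ$ acting in any one coordinate has norm at most $e^{1/2}<2$. Hence $(2+J^\circ)^{-1}$, $(M^\circ)^{-1}$ and $\mathcal A$ are bounded in this norm. So are the $\Pi_e$, because $|\zeta(j)|\le C2^{-|j|}$. Thus $|w^r(j)|\le C^{r+1}e^{-|j|_1/2}$. Summing the smaller of the two bounds over $r$ gives $|w(j)|\le Ce^{-c|j|_1}$.

Let $G_0s$ be $w$ truncated to $|j|_\infty\le P/4$. Then $(K-\lambda M)G_0s=M^\circ v+\mathcal O(e^{-cP})$. We conclude by \eqref{eq:wire}, \eqref{eq:split} and $\|gs_e\|_\infty\le CP$.
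\end{proof}

We now prove Theorem \ref{thm:exp}.

\paragraph{Step 1: the scattering series.}
Let $M^x$ be the mass matrix of the $2^d$ cells around $Px$ with unit density, and let $G^x$ be $G$ translated by $Px$. The perturbed mass matrix is $M_\eta=M+\eta\sum_xb(x)M^x$. Let $U_0$ be the sum, over the input lines $l$, of $f(z)[\psi]_{\ein}$ translated transversally onto $Pl$. For $r\ge1$ define
\[
U_r:=\lambda\sum_xb(x)\,G^xM^xU_{r-1},\qquad\text{and put}\quad U:=\sum_{r=0}^{\bar k}\eta^rU_r .
\]
The function $Gs$ vanishes at distance more than $P/4$, in the maximum norm, from the coordinate axes. So at most $d(n+1)$ sites contribute at any node. For $\Im\theta\ge0$, Lemma \ref{lem:bloch} gives $|Gs(j)|\le CP|z|^{|j|_\infty/P}\|s\|_\infty$, and $|U_0|\le Cn$ on the patches of sites. By induction,
\begin{equation}\label{eq:Ur}
|\eta^rU_r(j)|\le Cn\rho^r\min\big(1,|z|^{|j|_\infty/P-n}\big)\qquad(r\ge1,\ \Im\theta\ge0).
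\end{equation}
For real $\theta$, \eqref{eq:wire} and Lemma \ref{lem:green} make the residual telescope:
\begin{equation}\label{eq:res}
\|(K-\lambda M_\eta)U\|_\infty\le Cn^{d+1}\big(\rho^{\bar k+1}+e^{-cP}\big).
\end{equation}

\paragraph{Step 2: the first nonzero term.}
Put $\Psi_{\pm e}:=[\psi(\pm\,\cdot)]_e$. Let $D\ge1$ be an integer and let $\mathbf v=\pm e$. By the formula for $g$, on the patch of $D\mathbf v$,
\begin{equation}\label{eq:far}
Gs=\gamma z^D\,(\Psi_{-\mathbf v}^Ts)\;\Psi_{\mathbf v}(\cdot-PD\mathbf v).
\end{equation}
On the patches of points off the coordinate axes, $Gs=0$. Now $\zeta(\pm1)=0$ and $\psi(1)+\psi(-1)=2\kappa$. For perpendicular directions $\mathbf v,\mathbf v'$ this gives
\[
\Psi_{\mathbf v}^TM^0\Psi_{\mathbf v'}=\tau:=\Big(\zeta(0)\frac{2+\kappa}3\Big)^2\Big(\frac23\zeta(0)^2\Big)^{d-2},
\]
independently of the signs.

Regard the point $y$ of the theorem as a site of level $k+1$ and weight $0$. Since $y_{\eout}>n$, it shares a line only with sites of $l$, and it lies on no input line. We claim that on the patch of a site $x$ of level $r$, the functions $U_0,\dots,U_{r-2}$ vanish and
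\[
U_{r-1}=(\lambda\gamma\tau)^{r-1}\sum f(z)\,z^{x^1_{\ein}+\sum_{i<r}|x^{i+1}-x^i|}\prod_{i<r}b(x^i)\;\Psi_{\mathbf v}(\cdot-Px).
\]
Here the sum is over the partial paths $x^1,\dots,x^r=x$, and $\mathbf v$ is the direction of arrival at $x$.

The assertions about $U_0$ follow from (N2). Assume those about $U_{r-1}$. Then only sites of level at most $r$ emit in $U_r$. By (N1), $U_r$ vanishes on the patches of level above $r+1$, and on those of level $r+1$ it is produced by sites of level $r$ alone. Paths turn at every site, so \eqref{eq:far} contributes the factor $\lambda\gamma\tau z^D$. This proves the claim. In particular,
\begin{equation}\label{eq:read}
U_r(Py)=0\quad(r<k),\qquad U_k(Py)=\Gamma z^{Pn-t}F_l(z),\qquad\Gamma:=(\lambda\gamma\tau)^k\zeta(0)^{d-1}.
\end{equation}
For $P\ge C$ we have $|\Gamma|\ge1$.

\paragraph{Step 3: a wave packet.}
Let
\[
\chi(\theta):=\frac2\pi\sqrt{\frac P\pi}\int_{\pi/4}^{3\pi/4}e^{-P(\theta-s)^2}ds .
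\]
Suppose that $H$ is analytic on the upper half or on the lower half of $\Theta$, and satisfies $|H|\le Ae^{-P|\Im\theta|}$ there. Then
\begin{equation}\label{eq:contour}
\Big|\int_{\pi/8}^{7\pi/8}\chi H\,d\theta\Big|\le CAe^{-cP}.
\end{equation}
Indeed, move the integral to the three other sides of that half. On the horizontal side $|\chi|\le e^{P/64}$ and $|H|\le Ae^{-P/8}$. On the vertical sides $|\chi|\le C\sqrt Pe^{-P(\pi^2-1)/64}$.

For times $0\le s\le T$ define
\begin{equation}\label{eq:packet}
u(s):=\Re\int_{\pi/8}^{7\pi/8}\chi\,\frac i{\nu\Gamma}\,z^{-Pn}e^{i\nu(T-s)}\,U\,d\theta .
\end{equation}
The initial data of the theorem are the values at interior nodes of $u(0)$ and $\dot u(0)$, with $U$ replaced by $U_0$. We apply \eqref{eq:contour} three times, using Lemma \ref{lem:bloch}(3) and $T=40P^3n$. Each bound also holds for the first two time derivatives.
\begin{itemize}
\item At $s=0$, on the upper half, $|z^{-Pn}e^{i\nu T}|\le e^{-Pn\Im\theta}$. By \eqref{eq:Ur}, the terms $r\ge1$ contribute $\mathcal O(ne^{-cP})$ at every node.
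\item At a boundary node, $|j|_\infty/P=20P^2n$. On the upper half $|e^{i\nu(T-s)}|\le1$, so the terms $r\ge1$ contribute $\mathcal O(ne^{-cP})$ at all times. So does $U_0$ on the face $j_{\ein}=T/2$.
\item The only other face on which $U_0\ne0$ is $j_{\ein}=-T/2$. There, on the lower half, $|z^{-Pn}e^{i\nu(T-s)}U_0|\le Cn\exp((80Pn+n-20P^2n)|\Im\theta|)$. The contribution is again $\mathcal O(ne^{-cP})$.
\end{itemize}

By these bounds and \eqref{eq:res}, the restriction of $u$ to the interior nodes solves \eqref{eq:ode} up to a forcing, and an error in the initial data, both of maximum norm at most $Cn^{d+1}(\rho^{\bar k+1}+e^{-cP})$. The energy norm of $u-q$ grows at a rate at most $C$ times the Euclidean norm of the forcing. By \eqref{eq:norms},
\[
\|\dot u(T)-\dot q(T)\|_2\le T^C\big(\rho^{\bar k+1}+e^{-cP}\big).
\]
The node $Py$ is interior. With \eqref{eq:read}, this is \eqref{eq:exp} for
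\[
w_r:=\Re\int_{\pi/8}^{7\pi/8}\chi\,\Gamma^{-1}z^{-Pn}U_r(Py)\,d\theta,\qquad w_k=\Re\int_{\pi/8}^{7\pi/8}\chi\,z^{-t}F_l(z)\,d\theta .
\]
For $p\in4\Z$, the integral $\int_{\mathbb R}\chi z^pd\theta=\frac2\pi e^{-p^2/4P}\int_{\pi/4}^{3\pi/4}e^{ips}ds$ equals $1$ if $p=0$ and $0$ otherwise. The mass of $\chi$ outside $[\pi/8,7\pi/8]$ is $\mathcal O(e^{-cP})$. Counting paths, the absolute values of the coefficients of $F_l$ add up to at most $(Cn)^{k+1}$. This proves \eqref{eq:wk}.

\paragraph{Step 4: the initial data.}
Fix an input line and $0\le j<P$. Since $\psi(j+Pi)=z^i\psi(j)$, the data at the longitudinal positions $j+Pi$, $i\in\Z$, are the transverse profile times the real parts of the Fourier coefficients of a function bounded by $C|f(z)|$. By Bessel's inequality their squares add up to at most $Cn$. Different lines have disjoint supports. Summing over $j$ and over the lines gives the bound $CPn^d$ on the squared norm.

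By the same identity, the data along a line are the discrete correlation, with stride $P$, of the coefficients of $f$ with one of two fixed sequences. These are the position and velocity obtained for $f=1$, and are needed at $\mathcal O(T)$ points. Their integrands are analytic and bounded by $C$ within distance $1/T$ of the interval of integration. Composite Gauss quadrature with $\mathcal O(T)$ panels of $\mathcal O(P+\ln T)$ points therefore suffices. Each evaluation costs $(P\ln T)^C$, using bisection for $\xi(\theta)$ and the recurrence for $\psi$ over one period. This takes time $T^2(P\ln T)^C$. The correlations take time $n^{d-1}T(P\ln T)^C$ by fast polynomial multiplication. \qed

\subsection{Proof of Theorem \ref{thm:grid}}\label{pf:grid}
Run the solver $\mathcal O(\ln N)$ times and keep an output that is within twice the tolerance of more than half of the outputs. We may thus assume accuracy $3h$ and failure probability at most $1/N$.

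Consider $n^{d-2}$ products of $0/1$ matrices of order $n$, and dilate the network of Example \ref{ex:mm}. Let $P$ be odd and of order $n^{\delta'}$, with $\delta'>0$ small. Let $\eta_0$ be a power of two of order $1/(P^2n)$. Call the solver for $\eta=0,\eta_0,\dots,\bar k\eta_0$, so that $\rho=\mathcal O(1/P)$. Polynomial interpolation expresses $w_1$ as a combination of the $\bar k+1$ values of $\sum_{r\le\bar k}\eta^rw_r$, with coefficients $\mathcal O(1/\eta_0)$. For a large constant $\bar k=\bar k(\delta')$, the errors \eqref{eq:wk} and \eqref{eq:exp} change each computed entry by $o(1)$. So does rounding the initial data to $\mathcal O(\ln n)$ bits.

By \eqref{eq:norms} and Theorem \ref{thm:exp}(1), the errors of the solver change the vector of all $n^d$ entries, in Euclidean norm, by
\[
\mathcal O\big(\eta_0^{-1}hP^{1/2}n^{d/2}\big)=\mathcal O\big(P^{-1/2}n^{d/2}\big).
\]
After rounding to integers, a fraction $\mathcal O(1/P)$ of the entries is wrong.

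Suppose now that all factors are independent and uniformly distributed. Before the calls, randomly permute the rows of the left factors, the columns of the right factors, and the planes. The permuted input is independent of the permutations. A given entry therefore occupies a uniform position independent of the set of wrong positions, and it is wrong with probability $\mathcal O(1/P)$.

For arbitrary factors we use the usual random self-reduction \cite{BLR}. Let $2^p$ be the first power of two above $n$. Write each factor, independently, as a sum of two uniformly distributed matrices modulo $2^p$, and split these into their binary digits. This gives $4p^2$ instances of the preceding kind, which determine the products modulo $2^p$, hence exactly. Each entry is wrong with probability $\mathcal O(p^2/P)=o(1)$. A majority vote over $\mathcal O(\ln n)$ repetitions corrects all entries with high probability.

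The total time is $n^{d\beta+\mathcal O(\delta')}$. A product of order $n^{(d+1)/3}$ splits into $\mathcal O(n^{d-2})$ products of order $n$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
Cover the network with disjoint cubes whose side $m$ is a power of two of order $n^{1/d}$, and whose faces lie at half-integer coordinates. A \emph{port} of a cube is a directed line through it, together with the level $r\in\{0,\dots,k\}$ of the last site visited ($0$ if there is none). The \emph{transfer matrix} of the cube has, for each pair of ports, the sum of $z^{\rm length}\prod b$ over the pieces of paths that enter by the first port, stay in the cube, and leave by the second. For a cube of side $m'$ it has order $\mathcal O(km'^{d-1})$ and degree $\mathcal O(km')$.

Divide a cube into $2^d$ equal subcubes. Each straight segment passes between subcubes at most once. The transfer matrix is therefore obtained from those of the subcubes by $\mathcal O(k)$ products of polynomial matrices, at cost $k^Cm'^{(d-1)\omega+1+o(1)}$. Since $(d-1)\omega+1>d$, the recursion produces all transfer matrices of side $m$ at cost
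\begin{equation}\label{eq:cost}
k^C(n/m)^dm^{(d-1)\omega+1+o(1)}=k^Cn^{d+(\omega-1)(d-1)/d+o(1)}.
\end{equation}

The \emph{amplitude} at a port is the sum of $f(z)z^{\rm length}\prod b$ over the partial paths that enter by it. It has degree $\mathcal O(kn)$. The amplitudes of level $0$ are shifts of the inputs. Suppose that those of level less than $r$ are known. Multiplying them by the transfer matrix gives the contribution of the partial paths that leave the cube at level $r$ and whose $r$th site is in the cube. Cut each amplitude into $\mathcal O(kn/m)=\mathcal O(km^{d-1})$ pieces of degree less than $m$. The multiplication becomes a product of two polynomial matrices of order $\mathcal O(km^{d-1})$ and degree $\mathcal O(km)$, so its cost over all cubes is again \eqref{eq:cost}.

Running sums along the directed lines then give all amplitudes of level $r$ and, for $r=k$, the responses. They cost $k^Cn^{d+1}/m$, which is bounded by \eqref{eq:cost} because $\omega\ge2$. \qed

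\end{document}
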